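# Quantum lower bounds for spectral norm estimation with row queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum linear system solver and gradient descent method of Kerenidis and Prakash need the input matrix to be scaled by its spectral norm. Their algorithm for this scaling reaches relative error $\delta$ in time $\widetilde O(k/\delta)$, where $k$ is the stable rank. We show that it is nearly optimal for their QRAM data structures, and remains so if every query returns a whole row of the matrix. Estimating the spectral norm of an $n\times n$ sign matrix within any constant factor takes $n^{1-o(1)}$ quantum row queries, although $n$ classical row queries reveal the entire input. For tall sign matrices with $n$ columns and $\delta\le c/\log^2 n$, the bound becomes $\widetilde\Omega(n/\delta)$, which is tight up to logarithms. We also prove a bound, tight up to logarithms, for preparing the top singular vector as a quantum state. The proofs use a compressed oracle for mixtures of product distributions, which answers each query from the Bayesian posterior of its current database.

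## 1 Introduction

Quantum algorithms for linear algebra usually assume that the input matrix has spectral norm about one. Kerenidis and Prakash [KP20] explain how to meet this assumption for a matrix $A$ held in their QRAM data structures. They prepare the state $\sum_{ij}a_{ij}|i,j\rangle/\|A\|_F$, apply singular value estimation (SVE), and use amplitude estimation to test for singular values above a threshold. With $\eta=\|A\|/\|A\|_F$, this estimates $\eta$ to additive error $\epsilon$ in time $\widetilde O(1/(\epsilon\eta))$. Equivalently, relative error $\delta$ costs $\widetilde O(k/\delta)$, where $k=\|A\|_F^2/\|A\|^2$ is the stable rank.

This cost is paid once, and [KP20] leaves it out of the stated running times. It can nevertheless be large. Once the scale of $A$ is known, SVE to precision $\delta\|A\|$ costs only $\widetilde O(\sqrt k/\delta)$. It is natural to ask whether the second factor of $\sqrt k$ is necessary. There are reasons to doubt it. The data structure stores the row norms, so one cannot hide a large entry from it. Quantum walks also improve on nested amplitude amplification for related problems such as element distinctness.

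In this work we show that both factors are necessary. Our lower bounds hold in a much stronger model, where an entire row is read at unit cost. In that model quantum algorithms gain at most a subpolynomial factor over reading all rows of a square matrix.

### 1.1 The row query model

Let $a_i$ denote the $i$-th row of $A\in\mathbb R^{m\times n}$. A *sign matrix* has all its entries in $\{\pm1\}$.

**Definition 1.** A *row query* is the unitary $|i,y\rangle\mapsto|i,y\oplus a_i\rangle$, with $a_i$ written as a bit string. All operations that do not depend on the input are free.

**Definition 2.** A data structure is *row-local* if, once the magnitudes $|a_{ij}|$ are fixed, every memory address can be assigned a row that determines its contents.

The data structures of [KP17, KP20] are row-local when the entries arrive in a fixed order. This includes the trees for the columns and every choice of the exponent $p$ in [KP20]. Indeed, internal nodes hold functions of the magnitudes, and a leaf holds one sign. All inputs in each of our hard families of matrices have the same magnitudes, so two row queries simulate one query to a row-local data structure.

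Some restriction on the data structure is unavoidable, since general preprocessing could compute $\|A\|$ and store it. We make no claim about preprocessing that combines the signs of different rows.

### 1.2 Lower bounds for the spectral norm

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Logarithms are natural. The symbols $\widetilde O$ and $\widetilde\Omega$ hide factors polylogarithmic in the dimensions and the inverse precision. Estimation algorithms must succeed with probability $2/3$ on every input. An estimate *within a factor $K$* lies in $[\|A\|/K,K\|A\|]$.

**Result 1** [Theorem 5.2]. *For $K\ge2$, estimating the spectral norm of an $n\times n$ sign matrix within a factor $K$ requires $\lfloor n\exp(-O(\sqrt{\log n\log K}))\rfloor$ row queries.*

This is $n^{1-o(1)}$ for every $K=n^{o(1)}$. The algorithm of [KP20] takes time $\widetilde O(n)$ on these inputs, and each of its queries reads at most one sign.

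Gradient descent for $\frac12\|Ax-b\|^2$ has a nonexpanding update exactly when the step size is at most $2/\|A\|^2$. Result 1 therefore also bounds the cost of finding a step size within a constant factor of the largest one. The same proof shows that estimating the norm of an $n$-dimensional Gaussian covariance matrix within a constant factor takes $n^{1-o(1)}$ superposition queries to a list of polynomially many samples. Classically, $O(n)$ samples suffice.

For small errors we determine the complexity up to logarithms. The generalized SVE of [KP20] replaces $\|A\|_F$ by a parameter $\mu(A)$. It is the least of $\|A\|_F$ and some of the values $\sqrt{s_{2p}(A)s_{2(1-p)}(A^T)}$, where $p\in[0,1]$ and $s_q(A)=\max_i\|a_i\|_q^q$. With this SVE, their norm estimation costs
$$\widetilde O\left(\frac{\mu(A)\,\|A\|_F}{\delta\,\|A\|^2}\right).\tag{1}$$

**Result 2** [Theorem 5.3]. *Let $\delta\le c/\log^2n$ for a small constant $c$, and let $b\ge1$. Consider block diagonal matrices with $b$ blocks, each an $m\times n$ sign matrix, where $m=\Theta(n/\delta^2)$. Estimating $\|A\|$ to relative error $\delta$ requires $\widetilde\Omega(\sqrt b\,n/\delta)$ row queries, even if $m\le\|A\|^2\le2m$.*

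On these matrices $\mu(A)/\|A\|=\Theta(\sqrt n)$ and $\|A\|_F/\|A\|=\Theta(\sqrt{bn})$. So in this range of $\delta$, the bound (1) is optimal in all three of its parameters simultaneously. The case $b=1$ shows that the running time $\widetilde O(1/(\epsilon\eta))$ is optimal.

**Result 3** [Theorem 5.4]. *Let $\gamma\le1/10$, and let $A$ be a sign matrix with $n$ columns, $\Theta(n/\gamma^2)$ rows and $\sigma_2\le(1-\gamma)\sigma_1$. Preparing a state of fidelity $1/2$ with the top right singular vector requires $\Omega(n/(\gamma\log(n/\gamma)))$ row queries.*

Norm estimation, followed by SVE and amplitude amplification, prepares this state in time $\widetilde O(n/\gamma)$.

### 1.3 A compressed oracle for mixtures

Our hard inputs are obtained by drawing a hidden parameter $U$ and then drawing the rows independently given $U$. A compressed oracle [Zha19] represents independent rows by a short database in superposition. Its compression map uses the distribution of a row, which here depends on $U$. We replace that distribution by its posterior mean given the other rows in the database. The resulting oracle never refers to $U$.

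The error of this replacement is controlled by a classical quantity: the maximal correlation between $U$ and a fresh row, conditioned on the database.

**Result 4** [Informal version of Theorem 3.2]. *Suppose that two mixtures have the following properties on all databases of at most $T$ rows, apart from a set of probability $m^{-\Omega(T)}$. The maximal correlations are at most $\rho$, and the two conditional laws of a fresh row are within Hellinger distance $h$. Then $T$ quantum queries distinguish the mixtures with advantage $O(T(\rho+h))$, up to a negligible term.*

We apply this to Gaussian rows with covariance $I+\sum_s\theta_su_su_s^T$, where the directions $u_s$ are random. A row is insensitive to the sign of $u_s$. This symmetry lets us apply a Poincaré inequality twice, so that $\rho$ scales as $1/n$ rather than $1/\sqrt n$.

To make $h$ equally small, we choose two lists of spikes $\theta_s$ with different maxima and the same first few power sums. We show that each spike contributes to the posterior covariance, up to a small error, through one analytic function of $\theta_s$. The leading Taylor terms then cancel. Finally, we replace every entry by its sign.

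### 1.4 Related Work and Discussion

Chen, Gilyén and de Wolf [CGW24] prove an $\Omega(n)$ bound for the top eigenvalue of an $n\times n$ matrix with *entry* queries. They also give essentially optimal algorithms for the top eigenvector in that model. Entry queries supply neither rows nor stored norms, so such bounds do not carry over to our setting. For example, a single hidden nonzero entry is detected by one look at the stored Frobenius norm.

Chakrabarti, Herman, Kim and Ozgul [CHKO26] work with QRAM access and prove $\widetilde\Theta(\sqrt k)$ quantum bounds for several sampling problems. They note that their bounds do not cover eigenvalue estimation.

At constant precision, the best row query bound that we can extract from earlier work comes from $j$-distinctness. If the rows of $A$ are chosen among those of an $n\times n$ Hadamard matrix, then $\|A\|^2/n$ is the largest multiplicity of a row. Bun, Kothari and Thaler [BKT18] thus give $\widetilde\Omega(n^{3/4-1/(2j)})$ at relative error $\Theta(1/j)$. For fixed $j$ this route cannot pass the exponent $3/4$ [Bel12].

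The compressed oracle is due to Zhandry [Zha19], and Hamoudi and Magniez [HM23] extended it to general product distributions. Compression that depends on the database appears in Carolan's permutation oracle [Car25], and [FLMNW26] treats general groups. Bhateja, Esmaili and Mantri [BEM26] use posterior updates of a Dirichlet prior in a query lower bound. Belovs [Bel19] showed that Hellinger distance governs the cost of distinguishing two fixed distributions. What we add is the bound by conditional maximal correlation for an arbitrary prior.

Moment matching is a standard source of statistical lower bounds [WY16], and [KMSS26] uses it for quantum queries. Fanizza, O'Donnell and Wadhwa [FOW26] show that estimating the spectrum of a quantum state needs almost as many copies as tomography. Result 1 has a similar flavor, but concerns adaptive queries to classical data. The repeated use of the Poincaré inequality comes from second-order concentration [BCG17]. The resolvent equation in Section 4.2 is familiar from spherical integrals [GM05].

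Two questions remain. We do not know whether the factor $\exp(O(\sqrt{\log n}))$ lost at constant precision can be made polylogarithmic. We also do not know what is possible for data structures that have polylogarithmic update time and are not row-local.

## 2 Preliminaries

We use the following known results.

**Theorem 2.1** [Bakry–Émery criterion, see BGL14]. *Let $\nu$ have density proportional to $e^H$ on a compact connected Riemannian manifold without boundary, with $H$ smooth. If $\mathrm{Ric}-\mathrm{Hess}\,H\succeq\lambda>0$, then $\mathrm{Var}_\nu f\le\lambda^{-1}\mathbb E_\nu\|\nabla f\|^2$ for all smooth $f$.*

**Theorem 2.2** [Ver12, Corollary 5.35 and Remark 5.40].

*(i) Let $Z$ be a $p\times q$ standard Gaussian matrix. With probability at least $1-2e^{-u^2/2}$, all eigenvalues of $(ZZ^T)^{1/2}$ are within $\sqrt p+u$ of $\sqrt q$.*

*(ii) There is a constant $C_0\ge1$ with the following property. Let $m\ge n$, and let $y_1,\dots,y_m$ be independent copies of a vector $y\in\mathbb R^n$ with $\mathbb Ee^{\langle w,y\rangle}\le e^{v\|w\|^2/2}$ for all $w$. Then $\|\frac1m\sum_iy_iy_i^T-\mathbb Eyy^T\|\le C_0v\sqrt{n/m}$ with probability at least $1-2e^{-n}$.*

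**Theorem 2.3** [Adversary composition, LMRSS11]. *Let $f$ be a partial function with Boolean output on strings over a finite alphabet, with bounded-error quantum query complexity $Q(f)$. The OR of $b$ instances of $f$ requires $\Omega(\sqrt b\,Q(f))$ queries.*

Let $\xi\sim N(0,I_n)$, and let $\mathrm{He}_j(\xi)$ be the Hermite tensor of order $j$. Thus $\mathrm{He}_0=1$ and $\mathrm{He}_2(\xi)=\xi\xi^T-I$. For bounded measurable $f$ and every tensor $S$ of order $j$,
$$\nabla_y^j\,\mathbb Ef(\xi+y)=\mathbb E[f(\xi+y)\mathrm{He}_j(\xi)],\qquad \mathbb E\langle S,\mathrm{He}_j(\xi)\rangle^2\le j!\,\|S\|_F^2.\tag{2}$$

## 3 The posterior oracle

A *mixture* consists of a prior $\nu$ and densities $p_U$ on $\mathbb R^n$. We take the densities to be jointly measurable, positive and uniformly bounded. The input is generated by drawing $U\sim\nu$ and then $x_1,\dots,x_m$ independently from $p_U$. A query maps $|i,y\rangle$ to $|i,y\oplus F(x_i)\rangle$, where $F$ is any fixed measurable map to bit strings of a fixed length.

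A *database* is an element $D\in(\mathbb R^n\cup\{\perp\})^m$. Its entries are the coordinates different from $\perp$. We write $D_{-i}$ for $D$ with coordinate $i$ set to $\perp$. Define
$$p_U(D)=\prod_{i:D_i\ne\perp}p_U(D_i),\qquad p(D)=\mathbb E_\nu\,p_U(D).$$
The posterior and the conditional density of a fresh sample are
$$d\nu_D=\frac{p_U(D)}{p(D)}\,d\nu,\qquad p_D(x)=\mathbb E_{\nu_D}\,p_U(x).$$

**Definition 3.1.** Let $T\ge1$. Let $\mathcal G$ be a measurable set of databases with at most $T$ entries that is closed under deleting entries. A mixture is *$(\rho,\beta)$-regular* on $\mathcal G$ if the following hold.

1. For all $D\in\mathcal G$ and $f\in L^2(p_D)$, we have $\mathrm{Var}_{\nu_D}(\int fp_U)\le\rho^2\int|f|^2p_D$.
2. For each $S\subseteq[m]$ with $|S|\le T$, the database with entries $(x_i)_{i\in S}$ lies outside $\mathcal G$ with probability at most $\beta^2(5m)^{-T}$.

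**Theorem 3.2.** *Consider a quantum algorithm that makes $T$ queries, and let $\varphi(x)$ be its final state on input $x$.*

*(a) Suppose two mixtures are $(\rho,\beta)$-regular on $\mathcal G$, and $\|\sqrt{p_D}-\sqrt{p'_D}\|_2\le h$ for all $D\in\mathcal G$. Then the acceptance probabilities under the two mixtures differ by at most $12T(\rho+\beta+h)$.*

*(b) Suppose a mixture is $(\rho,\beta)$-regular on $\mathcal G$. Let $E_U$ be projectors on the algorithm's space with $\|\mathbb E_{\nu_D}E_U\|\le\omega$ for all $D\in\mathcal G$. Then $(\mathbb E\|E_U\varphi(x)\|^2)^{1/2}\le\sqrt\omega+4T(\rho+\beta)$.*

### 3.1 The compression step

We add a register $L^2(\nu)$ for $U$, and $m$ cells with Hilbert space $\mathbb C|\perp\rangle\oplus L^2(\mathbb R^n)$. The query operator $\mathsf O$ reads the cell $i$ named by the query register, and acts trivially if that cell holds $\perp$.

For a density $q$, let
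$$\mathsf R_q=I-(|\perp\rangle-|\sqrt q\rangle)(\langle\perp|-\langle\sqrt q|).$$
This reflection exchanges $|\perp\rangle$ and $|\sqrt q\rangle$. Since $|\perp\rangle-|\sqrt q\rangle$ has norm $\sqrt2$,
$$\|\mathsf R_q-\mathsf R_{q'}\|\le2\sqrt2\,\|\sqrt q-\sqrt{q'}\|_2.\tag{3}$$

Let $\mathsf C$ apply $\mathsf R_{p_U}$ to cell $i$, controlled on $i$ and $U$. Let $\widetilde{\mathsf C}$ apply $\mathsf R_q$ with $q=p_{D_{-i}}$ to cell $i$, controlled on $i$ and the other cells. The operator $\widetilde{\mathsf C}$ does not use the register for $U$. We compare the two through the isometry that attaches the posterior,
$$(\mathsf J\psi)(D,U)=\psi(D)\sqrt{p_U(D)/p(D)}.$$
Let $\Pi$ project onto the pairs $(i,D)$ with $D_{-i}\in\mathcal G$. The map $\mathsf J$ commutes with $\Pi$, with $\mathsf O$ and with the algorithm's unitaries.

**Claim 3.3.** $\|(\mathsf C\mathsf J-\mathsf J\widetilde{\mathsf C})\Pi\|\le\sqrt2\rho$.

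*Proof.* Both operators preserve the algorithm's basis states and the contents of the cells other than $i$. We may therefore fix these, and let $D\in\mathcal G$ be the database formed by the other cells. Write the state of cell $i$ as $z|\perp\rangle+|f\sqrt{p_D}\rangle$. Its squared norm is $|z|^2+\int|f|^2p_D$. The definitions give
$$\mathsf J\big(z|\perp\rangle+|f\sqrt{p_D}\rangle\big)=\sqrt{p_U(D)/p(D)}\;\big(z|\perp\rangle+|f\sqrt{p_U}\rangle\big).$$
Inside the last parenthesis, $\mathsf C$ subtracts $(z-\int fp_U)(|\perp\rangle-|\sqrt{p_U}\rangle)$. Applying $\widetilde{\mathsf C}$ before $\mathsf J$ instead subtracts $(z-\int fp_D)(|\perp\rangle-|\sqrt{p_U}\rangle)$. The difference has squared norm
$$2\,\mathbb E_{\nu_D}\Big|\int fp_U-\int fp_D\Big|^2\le2\rho^2\int|f|^2p_D.\qquad\square$$

### 3.2 Analysis

Let $\varphi_t(x)$ be the algorithm's state after $t$ queries and the unitary that follows them. The purified state is $\varphi_t(x)\prod_i\sqrt{p_U(x_i)}$. Apply $\mathsf R_{p_U}$ to every cell, and call the result the *compressed state*. This does not change the reduced state of the algorithm together with the value of $U$.

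In the compressed picture all cells start at $\perp$, and a query acts as $\mathsf C\mathsf O\mathsf C$. A query changes only one cell, so the database always has at most $T$ entries.

**Claim 3.4.** *For every $t\le T$, the part of the compressed state with $D\notin\mathcal G$ has norm at most $\beta$.*

*Proof.* Let $\mathbb E_i$ denote averaging over $x_i\sim p_U$. On cell $i$, the reflection $\mathsf R_{p_U}$ maps $f\sqrt{p_U}$ to $(\mathbb E_if)|\perp\rangle+(f-\mathbb E_if)\sqrt{p_U}$. On a database with entries at the positions $S$, the compressed state therefore equals
$$\sqrt{p_U(D)}\;\Big[\prod_{i\in S}(I-\mathbb E_i)\prod_{i\notin S}\mathbb E_i\;\varphi_t\Big](D).$$
The vector in brackets has norm at most $2^{|S|}$, because each $\varphi_t(x)$ is a unit vector. The squared norm outside $\mathcal G$ is thus at most $\sum_{|S|\le T}4^{|S|}\beta^2(5m)^{-T}\le\beta^2$. $\square$

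*Proof of Theorem 3.2.* Divide the compressed run into $2T$ steps $\Psi_{j+1}=\mathsf V_j\mathsf C\Psi_j$. Here $\mathsf V_j$ is alternately $\mathsf O$ and a unitary of the algorithm. We have $\Psi_0=\mathsf J\psi_0$, where $\psi_0$ is the algorithm's state before its first query together with the empty database. Define
$$\psi_{j+1}=\mathsf V_j\widetilde{\mathsf C}\,\Pi\,\psi_j.$$
These vectors have norm at most one.

Since $\mathcal G$ is closed under deletion, Claim 3.4 gives $\|(I-\Pi)\Psi_j\|\le\beta$ for even $j$. The same holds for odd $j$, because $\mathsf O\mathsf C$ commutes with $\Pi$. Moreover,
$$\Psi_{j+1}-\mathsf J\psi_{j+1}=\mathsf V_j\big[\mathsf C(I-\Pi)\Psi_j+\mathsf C\Pi(\Psi_j-\mathsf J\psi_j)+(\mathsf C\mathsf J-\mathsf J\widetilde{\mathsf C})\Pi\psi_j\big].$$
By Claim 3.3 and induction,
$$\|\Psi_{2T}-\mathsf J\psi_{2T}\|\le2T(\beta+\sqrt2\rho)\le3T(\rho+\beta).\tag{4}$$

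For (a), let $\psi'_j$ be the corresponding vectors for the second mixture. By (3), $\|\psi_{2T}-\psi'_{2T}\|\le4\sqrt2\,Th\le6Th$. The accepting projector commutes with $\mathsf J$. Together with (4), this shows that the square roots of the two acceptance probabilities differ by at most $6T(\rho+\beta+h)$. The probabilities differ by at most twice as much.

For (b), let $\Pi_{\mathcal G}$ project onto $D\in\mathcal G$, and let $\mathsf E$ apply $E_U$ controlled on $U$. The quantity to be bounded is
$$\|\mathsf E\Psi_{2T}\|\le\|(I-\Pi_{\mathcal G})\Psi_{2T}\|+\|\Psi_{2T}-\mathsf J\psi_{2T}\|+\|\mathsf E\mathsf J\Pi_{\mathcal G}\psi_{2T}\|.$$
The square of the last term is $\int_{\mathcal G}\langle\psi_{2T}(D)|\mathbb E_{\nu_D}E_U|\psi_{2T}(D)\rangle\,dD\le\omega$. Claim 3.4 and (4) bound the other two terms. $\square$

## 4 Gaussian data with several spikes

Fix $\theta>0$ and put $\bar\theta=1+\theta$. Call $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_r)$ *$\theta$-admissible* if one of the following holds:

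- $\theta\le1$ and every $\theta_s$ lies in $[0,\theta]$;
- $\theta>1$ and every $\theta_s$ lies in $[\sqrt\theta,\theta]$.

In the *mixture with spikes $\Theta$*, the parameter $U=(u_1,\dots,u_r)$ is uniform on the Stiefel manifold $\{U\in\mathbb R^{n\times r}:U^TU=I\}$. The density $p_U$ is that of $N(0,I+M)$, where $M=U\Theta U^T$. This section proves the following theorem.

**Theorem 4.1.** *There is a constant $c>0$ with the following property. Let $\Theta,\Theta'$ be $\theta$-admissible of size $r$. Let $0<\zeta\le1/(64\theta)$ and $T\ge1$, and suppose*
$$r\bar\theta\le cn,\qquad r+T\log(5m)\le cn\min(\zeta,\zeta^2),\qquad Tr^2\theta\bar\theta^3\le cn.\tag{5}$$

*(a) Suppose $\operatorname{tr}\Theta^j=\operatorname{tr}\Theta'^j$ for $1\le j\le L$, where $(32\theta\zeta)^{L-1}\le n^{-1/2}$. Then the acceptance probabilities of a $T$-query algorithm under the two mixtures differ by at most $0.1$.*

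*(b) If a $T$-query algorithm outputs a state $\varrho$ on $\mathbb C^n$, then $\mathbb E\langle u_1|\varrho|u_1\rangle\le\big((4\bar\theta/n)^{1/2}+0.1\big)^2$.*

We assume the hypotheses preceding (a) throughout this section, with $c\le1/64$. For a database with $t$ entries, let $X$ be the $t\times n$ matrix that has them as rows. Let $\mathcal G$ consist of the databases with
$$t\le T\qquad\text{and}\qquad\|XX^T/n-I_t\|\le\zeta.$$
This set is closed under deletion. We allow $\zeta>1$ and $T>n$, as is needed when $\theta$ is small.

**Lemma 4.2.** *A sample of size $t\le T$ lies outside $\mathcal G$ with probability at most $4\exp(-n\zeta_0/128)$, where $\zeta_0=\min(\zeta,\zeta^2)$.*

*Proof.* Fix $U$ and write $X=Z(I+M)^{1/2}$ with $Z$ standard Gaussian. Then $XX^T=ZZ^T+(ZU)\Theta(ZU)^T$. Put $u=\sqrt{n\zeta_0}/8$, so that $t,r\le u^2$. Apply Theorem 2.2(i) to $Z$ and to $ZU$. Except with the stated probability,
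$$\|XX^T/n-I\|\le\frac{4u}{\sqrt n}+\frac{4u^2}n+\frac{9\theta u^2}n\le\frac\zeta2+\frac\zeta{16}+\frac{9\theta\zeta^2}{64}\le\zeta.\qquad\square$$

### 4.1 A Poincaré inequality for the posterior

Fix $D\in\mathcal G$. Put $B=X^TX$, so that $\|B\|\le n(1+\zeta)$. Define
$$\alpha_s=\frac{\theta_s}{1+\theta_s},\qquad\alpha=\frac\theta{\bar\theta},\qquad\Lambda=\mathrm{diag}(\alpha_s),\qquad\lambda=\frac n{4\bar\theta}.$$
We have $(I+M)^{-1}=I-U\Lambda U^T$, and $\det(I+M)$ does not depend on $U$. The posterior $\nu_D$ therefore has density proportional to $e^H$, where
$$H(U)=\tfrac12\operatorname{tr}(\Lambda U^TBU).$$
It is invariant under changing the sign of any column of $U$.

**Lemma 4.3.** *For smooth $f$ on $\mathbb R^{n\times r}$, with derivatives taken in the ambient space,*
$$\mathrm{Var}_{\nu_D}f\le\lambda^{-1}\mathbb E_{\nu_D}\|\nabla f\|_F^2.\tag{6}$$
*If $f(-U)=f(U)$ for all $U$, then also*
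$$\mathrm{Var}_{\nu_D}f\le\lambda^{-2}\mathbb E_{\nu_D}\|\nabla^2f\|_F^2.\tag{7}$$
*Both bounds also hold for functions of $(U,U')$ under the product $\nu_D\otimes\nu'_D$ of the posteriors for $\Theta$ and $\Theta'$.*

*Proof.* Give the Stiefel manifold the metric induced by the Frobenius norm. It is connected because $r<n$. Differentiating $U^TU=I$ twice shows that its second fundamental form is $\mathrm{II}(Y,Z)=-U\,\mathrm{sym}(Y^TZ)$, where $\mathrm{sym}(S)=(S+S^T)/2$.

Let $w_1,\dots,w_{n-r}$ complete the columns of $U$ to an orthonormal basis. The matrices $w_je_s^T$ and $U(e_se_l^T-e_le_s^T)/\sqrt2$, for $s<l$, form an orthonormal tangent basis $\{E\}$. It satisfies $\sum_EE^TE=(n-\frac{r+1}2)I$. Enlarging it to a basis of the ambient space gives $\sum_E\|\mathrm{sym}(Y^TE)\|_F^2\le\frac{r+1}2\|Y\|_F^2$. By the Gauss equation,
$$\mathrm{Ric}(Y,Y)=\sum_E\Big(\langle\mathrm{II}(Y,Y),\mathrm{II}(E,E)\rangle-\|\mathrm{II}(Y,E)\|_F^2\Big)\ge(n-r-1)\|Y\|_F^2.$$

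With $P=U^TBU$, the Riemannian Hessian of $H$ is
$$\mathrm{Hess}\,H(Y,Y)=\operatorname{tr}(\Lambda Y^TBY)-\operatorname{tr}(\Lambda PY^TY).$$
Let $\Delta=\|\alpha I-\Lambda\|$. For $y\in\mathbb R^r$,
$$y^T\Lambda Py\ge\alpha\|P^{1/2}y\|^2-\Delta\|B\|^{1/2}\|y\|\,\|P^{1/2}y\|\ge-\frac{\Delta^2}{4\alpha}\|B\|\,\|y\|^2.$$
Summing over the rows of $Y$ gives $\mathrm{Hess}\,H\preceq\alpha'\|B\|$, where $\alpha'=\alpha+\Delta^2/(4\alpha)\le5\alpha/4$.

Admissibility implies $\Delta^2/(4\alpha)\le1/(2\bar\theta)$. For $\theta\le1$ the left side is at most $1/8$. For $\theta>1$ we have $\alpha\ge1/2$ and $\Delta\le1/(1+\sqrt\theta)$. Since $\alpha=1-1/\bar\theta$, it follows that
$$\alpha'\|B\|\le n\Big(1-\frac1{2\bar\theta}+\frac{5\theta\zeta}{4\bar\theta}\Big)\le n-\frac{3n}{8\bar\theta}.$$
By (5), $r+1\le n/(8\bar\theta)$. Hence $\mathrm{Ric}-\mathrm{Hess}\,H\succeq\lambda$. Theorem 2.1 gives (6), because the ambient gradient is at least as long as its tangential part.

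If $f$ is even, each first partial derivative is odd and has mean zero. Applying (6) to these derivatives gives (7). The product manifold satisfies the same curvature bound and has the same symmetry. $\square$

Applying (6) to linear functions shows that
$$\Gamma_s:=\mathbb E_{\nu_D}u_su_s^T\preceq\lambda^{-1}I.\tag{8}$$

### 4.2 The posterior covariance

Write $M_D=\mathbb E_{\nu_D}M=\sum_s\theta_s\Gamma_s$. Define $M'_D$ in the same way for $\Theta'$.

**Lemma 4.4.** *Under the hypotheses of Theorem 4.1(a), $\|M_D-M'_D\|_F=O(r^2\theta\bar\theta^3/n)$ for every $D\in\mathcal G$.*

*Proof.* We approximate $\Gamma_s$ by a resolvent of $B$, show that this resolvent is analytic in $\theta_s$, and compare Taylor series. Expectations are under $\nu_D$.

*Step 1: a resolvent approximation.* Let $N=U\Lambda U^T$ and $P=u_su_s^T$. For $Z=e_ie_j^T-e_je_i^T$, the flow $U\mapsto e^{\tau Z}U$ preserves the uniform measure. Derivatives along it therefore satisfy $\mathbb E[\dot f+f\dot H]=0$. Here $\dot P=ZP-PZ$ and $\dot H=(BN-NB)_{ij}$.

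Take $f=P_{jl}$ and sum over $j$. The terms $\dot f$ add up to $(I-nP)_{il}$, so
$$\mathbb E\,[I-nP+(BN-NB)P]=0.$$
Put $b_{ls}=u_l^TBu_s$. Then $NP=\alpha_sP$ and $NBP=\sum_l\alpha_lb_{ls}u_lu_s^T$. Sign symmetry gives $\mathbb Eb_{ls}=0$ for $l\ne s$. With $z_s=n+\alpha_s\mathbb Eb_{ss}\ge n$, we obtain
$$(z_sI-\alpha_sB)\Gamma_s=I-\mathcal E_s,\qquad\mathcal E_s=\sum_l\alpha_l\,\mathbb E[(b_{ls}-\mathbb Eb_{ls})\,u_lu_s^T].$$

By (6), $\mathrm{Var}\,b_{ls}\le4\|B\|^2/\lambda$. By (7), $\mathrm{Var}(u_l^TQu_s)\le4\|Q\|_F^2/\lambda^2$ for every matrix $Q$. Also $\alpha\|B\|\le n(\theta+\theta\zeta)/\bar\theta\le n-\lambda$. Cauchy–Schwarz applied to $\langle Q,\mathcal E_s\rangle$ now gives
$$\|\mathcal E_s\|_F\le4r\alpha\|B\|\lambda^{-3/2}\le4rn\lambda^{-3/2}.$$
For $z\ge n$, the matrix $S_s(z)=(zI-\alpha_sB)^{-1}$ is positive definite and has norm at most $1/\lambda$. Consequently
$$\|\Gamma_s-S_s(z_s)\|_F\le\varepsilon:=4rn\lambda^{-5/2}.$$
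Since $\operatorname{tr}\Gamma_s=1$, we get $|\operatorname{tr}S_s(z_s)-1|\le\sqrt n\,\varepsilon$.

Suppose that $z_s^*\ge n$ satisfies $\operatorname{tr}S_s(z_s^*)=1$. The difference $S_s(z_s)-S_s(z_s^*)$ is semidefinite, so its Frobenius norm is at most the absolute value of its trace. Therefore
$$\|\Gamma_s-S_s(z_s^*)\|_F\le2\sqrt n\,\varepsilon=256\,r\bar\theta^{5/2}/n.\tag{9}$$

*Step 2: analytic dependence on the spike.* Write the eigenvalues of $XX^T$ as $n(1+d_j)$ for $j\le t$. Then $|d_j|\le\zeta$ and $1+d_j\ge0$. Set $R=1/(32\zeta)\ge2\theta$ and $w_0=1/(4(1+R))$. For complex $|y|\le R$ and $|w|\le w_0$, define
$$F(y,w)=\frac1n\sum_{j\le t}\frac{y(1+d_j)}{1+(1+y)w-yd_j}.$$
Every denominator has modulus at least $1-\frac14-\frac1{32}>\frac12$. At most $\min(t,n)$ terms are nonzero, and $t\le n\zeta^2$. Hence
$$|F(y,w)|\le2R(1+\zeta)\min(\zeta^2,1)\le\frac{\min(\zeta,1)}8<\frac{8\zeta}{32\zeta+1}=w_0.$$
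By Rouché's theorem, the equation $w=F(y,w)$ has exactly one root $w(y)$ with $|w|<w_0$, and it is simple. Thus $w(y)$ is holomorphic on a neighborhood of the disc $|y|\le R$. For real $y\in[0,\theta]$ we have $F(y,0)\ge0$, so the intermediate value theorem gives $w(y)\in[0,w_0)$.

Take $z_s^*=n(1+w(\theta_s))\ge n$. Then
$$z_s^*\operatorname{tr}S_s(z_s^*)=n+\alpha_s\operatorname{tr}(BS_s(z_s^*))=n+nF(\theta_s,w(\theta_s))=z_s^*,$$
so (9) applies.

Let $\Phi(y)$ be the matrix that acts as
$$\frac{y(1+y)}{n(1+(1+y)w(y)-yd_j)}$$
on the eigenspace of $B$ with nonzero eigenvalue $n(1+d_j)$, and as $y/(n(1+w(y)))$ on the kernel of $B$. Then $\Phi(\theta_s)=\theta_sS_s(z_s^*)$. The function $\Phi$ is holomorphic, and $\|\Phi(y)\|_F\le2R(1+R)/\sqrt n$ for $|y|\le R$. It depends on $D$ but not on $\Theta$. By (9),
$$\Big\|M_D-\sum_s\Phi(\theta_s)\Big\|_F\le256\,r^2\theta\bar\theta^{5/2}/n,$$
and the same bound holds for $M'_D$ and $\Theta'$.

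*Step 3: cancellation.* In $\sum_s\Phi(\theta_s)-\sum_s\Phi(\theta'_s)$, the Taylor terms of degree at most $L$ cancel. By Cauchy's estimate, the remaining terms have total Frobenius norm at most
$$\frac{2R(1+R)}{\sqrt n}\sum_{j>L}r\Big(\frac\theta R\Big)^j\le\frac{4r\theta\bar\theta}{\sqrt n}\Big(\frac\theta R\Big)^{L-1}\le\frac{4r\theta\bar\theta}n.$$
Here we used $(1+R)\theta/R\le\bar\theta$ and $\theta/R=32\theta\zeta\le1/2$. $\square$

### 4.3 The law of a fresh sample

**Lemma 4.5.** *For $D\in\mathcal G$, condition 1 of Definition 3.1 holds with $\rho=10r\theta\bar\theta/n$. Moreover,*
$$\|\sqrt{p_D}-\sqrt{p'_D}\|_2\le\|M_D-M'_D\|_F+O(r^{3/2}\theta^2\bar\theta/n).$$

*Proof.* Let $V=(U,U')\sim\nu_D\otimes\nu'_D$, with columns $v_1,\dots,v_{2r}$. For $\tau\in[0,1]$, let $\omega_1,\dots,\omega_{2r}$ be the numbers $\tau\theta_s$ followed by the numbers $(1-\tau)\theta'_s$. Their sum is at most $r\theta$. Set
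$$x=\xi+\sum_s\sqrt{\omega_s}\,g_sv_s,$$
where $\xi\in\mathbb R^n$ and $g_s\in\mathbb R$ are independent standard Gaussians. Given $V$, the law of $x$ is $N(0,I+\tau M+(1-\tau)M')$. Let $q_\tau$ be its unconditional density. Then $q_1=p_D$ and $q_0=p'_D$.

Fix a bounded real function $f$. For all $V\in\mathbb R^{n\times2r}$, define
$$G_j(V)=\mathbb E[f(x)\mathrm{He}_j(\xi)\mid V].$$
This function is smooth and even in $V$. By (2), its second derivative in the columns $v_s$ and $v_l$ is
$$\sqrt{\omega_s\omega_l}\;\mathbb E[g_sg_lf(x)\mathrm{He}_{j+2}(\xi)\mid V].$$
Pair this tensor with a unit tensor and apply Cauchy–Schwarz. By (2) and $\mathbb Eg_s^2g_l^2\le3$, its squared Frobenius norm is at most $3(j+2)!\,\omega_s\omega_l\,\mathbb E[f(x)^2\mid V]$. Sum over $s$ and $l$, and apply (7) to each entry of $G_j$. This gives
$$\mathbb E\|G_j-\mathbb EG_j\|_F^2\le3(j+2)!\Big(\frac{r\theta}\lambda\Big)^2\int f^2q_\tau.\tag{10}$$

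The case $j=0$, $\tau=1$ is the first assertion, since $4\sqrt6<10$. It extends to all complex $f\in L^2(p_D)$ by density and by separating real and imaginary parts.

For the second assertion, the heat equation for Gaussian densities gives
$$\int f\,\partial_\tau q_\tau=\tfrac12\mathbb E\langle M-M',G_2\rangle=\tfrac12\langle M_D-M'_D,\mathbb EG_2\rangle+\tfrac12\mathbb E\langle M-M',G_2-\mathbb EG_2\rangle.$$
By (2), $\|\mathbb EG_2\|_F^2\le2\int f^2q_\tau$. Also $\|M-M'\|_F\le2\sqrt r\,\theta$. Using (10) with $j=2$, we find
$$\Big|\int f\,\partial_\tau q_\tau\Big|\le\varepsilon'\Big(\int f^2q_\tau\Big)^{1/2},\qquad\varepsilon'=\|M_D-M'_D\|_F+9r^{3/2}\theta^2/\lambda.$$
Let $f$ equal $\partial_\tau q_\tau/q_\tau$ where this ratio is at most a given threshold in absolute value, and zero elsewhere. Letting the threshold grow gives $\int(\partial_\tau q_\tau)^2/q_\tau\le\varepsilon'^2$. That is, $\|\partial_\tau\sqrt{q_\tau}\|_2\le\varepsilon'/2$. Integrating over $\tau$ completes the proof. $\square$

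*Proof of Theorem 4.1.* By Lemmas 4.2 and 4.5, both mixtures are $(\rho,\beta)$-regular on $\mathcal G$ with
$$\rho=10r\theta\bar\theta/n,\qquad\beta^2=4(5m)^Te^{-n\zeta_0/128}\le4(5m)^{T-T/(128c)}.$$
For small enough $c$, (5) gives $T\rho\le10^{-3}$ and $T\beta\le10^{-3}$.

Under the hypotheses of (a), Lemmas 4.4 and 4.5 give $h=O(r^2\theta\bar\theta^3/n)$. So $Th\le10^{-3}$ as well, and Theorem 3.2(a) applies. For (b), use Theorem 3.2(b) with $E_U=|u_1\rangle\langle u_1|$ on the output register. By (8) we may take $\omega=1/\lambda$. $\square$

## 5 Lower bounds for matrix problems

### 5.1 From Gaussian rows to sign matrices

Draw $x_1,\dots,x_m$ from the mixture with spikes $\Theta$. Let $A$ have rows $a_i=\mathrm{sign}(x_i)$, with signs taken entrywise. A row query to $A$ is a query of the kind allowed in Section 3. We check that taking signs preserves the spikes.

**Lemma 5.1.** *Let $n$ be sufficiently large, $m\ge n$, $\|\Theta\|\le\theta$ and $r\bar\theta\le n^{1/4}$. With probability $1-O(1/n)$,*
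$$\Big\|\frac{A^TA}m-I-\frac2\pi M\Big\|\le\theta n^{-1/3}+C_0(1+\|\Theta\|)\sqrt{\frac nm}\tag{11}$$
*and*
$$\frac{\|Au_1\|^2}m\ge1+\frac2\pi\theta_1-\frac{\bar\theta}{10}.\tag{12}$$

*Proof.* A coordinate of a uniform unit vector exceeds $u$ in absolute value with probability at most $2e^{-nu^2/2}$. So with probability at least $1-2/n$, all entries of $M$ are bounded in absolute value by $d=6r\theta(\log n)/n\le1/2$. Fix such a $U$, and let $a=\mathrm{sign}(x)$ with $x\sim p_U$.

For $i\ne j$, the arcsine identity gives
$$\mathbb Ea_ia_j=\frac2\pi\arcsin\frac{M_{ij}}{\sqrt{(1+M_{ii})(1+M_{jj})}},$$
where $a_i,a_j$ now denote coordinates of $a$. This is within $2d^2$ of $\frac2\pi M_{ij}$. Including the diagonal,
$$\|\mathbb Eaa^T-I-\tfrac2\pi M\|\le d+2nd^2\le\theta n^{-1/3}.$$

Write $x=\xi+M^{1/2}\xi'$ with independent standard Gaussian vectors $\xi,\xi'$. Given $\xi'$, the coordinates of $a$ are independent signs. The conditional mean of $\langle w,a\rangle$ is an odd function of $\xi'$, with Lipschitz constant at most $\|M\|^{1/2}\|w\|$. Hoeffding's lemma and Gaussian concentration give
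$$\mathbb Ee^{\langle w,a\rangle}\le e^{(1+\|\Theta\|)\|w\|^2/2}.$$
Theorem 2.2(ii) now yields (11). The same bound shows that $\langle u_1,a\rangle^2$ has variance $O(\bar\theta^2)$, and Chebyshev's inequality yields (12). $\square$

### 5.2 Estimation within a factor

**Theorem 5.2.** *There is a constant $C$ such that the following hold for all $n,K\ge2$, with $\ell=\sqrt{\log n\log K}$.*

*(i) Estimating the spectral norm of an $n\times n$ sign matrix within a factor $K$ requires at least $\lfloor ne^{-C\ell}\rfloor$ row queries.*

*(ii) Given quantum query access to $m$ independent samples from $N(0,\Sigma)$ on $\mathbb R^n$, estimating $\|\Sigma\|$ within a factor $K$ requires at least $\lfloor ne^{-C\ell}/\log(5m)\rfloor$ queries.*

*Proof.* Let $T=\lfloor ne^{-C\ell}/\log(5m)\rfloor$, with $m=n$ in case (i). We may assume $T\ge1$. Then $C\ell\le\log n$, so $\log n\ge C^2\log K$ and $n$ is large if $C$ is. For large $n$ we have $\log(5n)\le e^\ell$. It therefore suffices to rule out $T$ queries in both cases, and then increase $C$ by one.

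Put $Y=\lceil(7+5C_0)K^4\rceil$ and $L=1+\lceil\sqrt{\log n/\log K}\,\rceil$. For every polynomial $f$ of degree at most $L$, Newton's forward difference formula gives
$$f(YL)=\sum_{i=0}^L\binom{YL}i\sum_{j=0}^i(-1)^{i-j}\binom ijf(j)=\sum_{j=0}^Lc_jf(j).$$
The $c_j$ are integers, and $\sum_j|c_j|\le\sum_{i\le L}\binom{YL}i2^i\le(2eY)^L$.

Form two lists. The first consists of $YL$, followed by $|c_j|$ copies of each $j$ with $c_j<0$. The second consists of $c_j$ copies of each $j$ with $c_j>0$. They have the same length $r\le(2eY)^L$ and the same power sums up to degree $L$.

Apply the affine map $j\mapsto2Y(1+j/L)$ to obtain $\Theta$ and $\Theta'$. Their power sums still agree, and
$$\theta_1=\|\Theta\|=\theta:=2Y(1+Y),\qquad\|\Theta'\|\le4Y.$$
All spikes are at least $2Y\ge\sqrt\theta$, so both matrices are $\theta$-admissible.

Set $\zeta=n^{-1/(L-1)}/(64\theta)$. Then $(32\theta\zeta)^{L-1}\le1/n$. Since $L\log K\le3\ell$ and $(\log n)/(L-1)\le\ell$, each of $r$, $\bar\theta$ and $1/\zeta$ is $e^{O(\ell)}$. For large $C$ we thus have $r\bar\theta\le n^{1/4}$, and (5) holds. By Theorem 4.1(a), $T$ queries distinguish the two mixtures with advantage at most $0.1$.

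In case (i), apply Lemma 5.1. With probability $1-O(1/n)$, we have $\|A\|^2/n\ge\theta/2\ge Y^2$ under $\Theta$, by (12). With the same probability, $\|A\|^2/n\le(6+5C_0)Y$ under $\Theta'$, by (11). These bounds on $\|A\|$ differ by a factor greater than $K^2$. An estimator would therefore give advantage $1/3-O(1/n)$, a contradiction.

In case (ii), $\|\Sigma\|\ge2Y^2$ under $\Theta$ and $\|\Sigma\|\le5Y$ under $\Theta'$. This gives the same contradiction. $\square$

### 5.3 Estimation to small relative error

**Theorem 5.3.** *There is a constant $c_1>0$ such that the following holds for all sufficiently large $n$, all $0<\delta\le c_1/\log^2n$ and all $b\ge1$. Let $m=\lceil16C_0^2n/\delta^2\rceil$. Let $A$ be block diagonal with $b$ blocks, each an $m\times n$ sign matrix, and assume $m\le\|A\|^2\le2m$. Then estimating $\|A\|$ to relative error $\delta$ requires*
$$\Omega\left(\frac{\sqrt b\;n}{\delta\log^4(n/\delta)}\right)$$
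*row queries.*

*Proof.* First take $b=1$. Let $r=\lceil\log_2n\rceil+2$ and $\theta=40r^2\delta$. Choose $c_1$ so that $\theta\le1$. For $s\in[r]$, put
$$\theta_s=\frac\theta2\Big(1+\cos\frac{2\pi s}r\Big),\qquad\theta'_s=\frac\theta2\Big(1+\cos\frac{2\pi(s+1/2)}r\Big).$$
The average of a trigonometric polynomial of degree less than $r$ over $r$ equally spaced points is its constant term. So the power sums agree up to degree $L=r-1$. On the other hand,
$$\|\Theta\|-\|\Theta'\|=\theta\sin^2\frac\pi{2r}\ge\frac\theta{r^2}=40\delta.$$

Take $\zeta=1/(64\theta)$. Then $(32\theta\zeta)^{L-1}\le1/n$ and $\min(\zeta,\zeta^2)\ge1/(4096\theta)$. For a small constant $c_2$, the conditions (5) hold with
$$T=\lfloor c_2n/(\delta\log^4(n/\delta))\rfloor.$$
So $T$ queries distinguish the two mixtures with advantage at most $0.1$.

The right side of (11) is at most $\delta$ for large $n$. Define a partial function $f$ on $m\times n$ sign matrices as follows. It equals $1$ when $\|A\|^2/m$ is within $\delta$ of $1+\frac2\pi\|\Theta\|$, and $0$ when $\|A\|^2/m$ is within $\delta$ of $1+\frac2\pi\|\Theta'\|$. By Lemma 5.1, $f$ identifies the mixture with probability $1-O(1/n)$. Hence $Q(f)>T$.

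Every $m\times n$ sign matrix has $\|A\|^2\ge m$. The two ranges for $\|A\|^2/m$ lie below $2$ and are at least $80\delta/\pi-2\delta>23\delta$ apart. Their ratio is thus at least $1+11\delta$, which exceeds $((1+\delta)/(1-\delta))^2$. So an estimate with relative error $\delta$ determines $f$.

For general $b$, the norm of $A$ is the largest norm of a block. When every block is in the domain of $f$, the estimate determines the OR of their $b$ values. Theorem 2.3 completes the proof. $\square$

### 5.4 Preparing the top singular vector

**Theorem 5.4.** *Let $n$ be sufficiently large, $0<\gamma\le1/10$ and $m=\lceil(40C_0)^2n/\gamma^2\rceil$. Suppose that, on every $m\times n$ sign matrix with $\sigma_2\le(1-\gamma)\sigma_1$, an algorithm outputs a state $\varrho$ with $\langle v|\varrho|v\rangle\ge1/2$, where $v$ is the top right singular vector. Then it makes $\Omega(n/(\gamma\log(n/\gamma)))$ row queries.*

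*Proof.* Use a single spike $\theta=10\gamma$ in the direction $u=u_1$. By Lemma 5.1, with probability $1-O(1/n)$,
$$\|A^TA/m-I-\tfrac2\pi\theta uu^T\|\le\theta/100.$$
On this event $\sigma_1^2/m\ge1+0.62\theta$ and $\sigma_2^2/m\le1+0.01\theta$, so the gap promise holds.

Comparing the quadratic form of $A^TA$ at $u$ and at $v$ gives $\langle u,v\rangle^2\ge1-\pi/100$. Hence $\|uu^T-vv^T\|<0.18$, and $\langle u|\varrho|u\rangle\ge0.32$. For large $n$ we conclude that $\mathbb E\langle u|\varrho|u\rangle\ge0.3$.

Take $\zeta=1/(64\theta)$. For a small constant $c_3$, the conditions (5) hold with $T=\lfloor c_3n/(\gamma\log(n/\gamma))\rfloor$. If the algorithm made at most $T$ queries, Theorem 4.1(b) would give $\mathbb E\langle u|\varrho|u\rangle\le(\sqrt{8/n}+0.1)^2<0.3$. $\square$
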